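# GENERAL DESCENT METHOD USING SEVERAL W-DISTANCES. SHARP LIMITS ON THE FREQUENCY OF SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soubeyran and Souza [J. Nonlinear Var. Anal. 4 (2020), 285-300] showed that the general descent method for Kurdyka-Łojasiewicz functions remains convergent when the Euclidean distance is replaced by one fixed w-distance. We determine how often this w-distance may be changed. We consider finitely many w-distances for which cheap moves are short, as happens whenever they vanish on the diagonal. A switching schedule guarantees convergence of bounded sequences for all semialgebraic data if and only if it has $N^{o(1)}$ switches in the first $N$ steps. Every other schedule makes the exact proximal point method circle forever on a convex quartic in $\mathbb R^4$, with two polynomial changes of coordinates and from an open set of starting points. We prove the corresponding criterion in every o-minimal structure, and we find the sharp frequency of switching for given Łojasiewicz and Hölder exponents.

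**Keywords.** Descent methods; Kurdyka-Łojasiewicz inequality; w-distance; switching; o-minimal structures; habits.

## 1. INTRODUCTION

In this paper, we ask whether a descent method still converges when its cost of moving changes from time to time. In optimization, this is the question of variable metrics. In the variational rationality model of habits [16, 17], it arises when an individual alternates between contexts in which different changes are easy.

Attouch, Bolte and Svaiter [3] proved that sufficient descent, a relative error bound and a continuity condition force convergence for Kurdyka-Łojasiewicz (KL) functions. Quasi-distances were introduced into this theory by Moreno, Oliveira and Soubeyran [16]; see also [4, 5]. In [5, 16], the quasi-distance is bounded above and below by multiples of the Euclidean distance. Under this assumption, called (H), one may switch freely among finitely many quasi-distances, because the hypotheses of [3] still hold with other constants. Frankel, Garrigos and Peypouquet [12] treat variable Hilbertian metrics with a uniform lower bound, and Chen, Fan and So [8] treat the geometry of a fixed Bregman kernel.

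Soubeyran and Souza [17, Theorem 3.2] removed (H) and allowed an arbitrary fixed w-distance. We show that the freedom to switch is then lost, and we measure the loss exactly. Write the points of $\mathbb R^4$ as $x=(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb C$, and consider the polynomial homeomorphisms

$$\Phi_\pm(t,y,z)=\big(t-(y\mp t)^2,\ (y\mp t)^3,\ (1\pm \mathrm i y)z\big).\tag{1.1}$$

Apply the exact proximal point method to $f(x)=t^4$ with regularization $\|\Phi_\pm(x)-\Phi_\pm(x^k)\|^2$. On an open set of starting points, either sign used alone gives a convergent sequence. Alternating the signs gives a bounded sequence whose cluster points fill a circle.

Our general results concern bounded sequences and finitely many *separating* w-distances. This class contains every w-distance that vanishes on the diagonal (Definition 2.2). Let $k_j$ be the time of the $j$-th switch.

- Convergence holds for all data definable in a given o-minimal structure if and only if $k_j$ eventually exceeds every definable function of $j$ (Theorems 3.1 and 4.1). For instance, $k_j=2^j$ suffices for semialgebraic data, but not for data defined with the exponential function.
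- Suppose that the KL exponent is $\theta\in(1/2,1)$ and that the w-distances locally dominate a multiple of $\|x-x'\|^\kappa$. Then a bound $k_j\ge cj^\beta$, with $\beta\ge1$, guarantees convergence if and only if $\beta>(\kappa-1)(2\theta-1)/(1-\theta)$ (Theorems 3.2 and 4.2).

Both lower bounds are attained by exact proximal steps on convex functions. Without convexity of the objective, the first is already attained in the plane.

It is classical that switching can destabilize stable systems and that long dwell times can prevent this; see Liberzon [15]. Here all modes decrease the same function, and no constant dwell time is enough. Gupta, Moondra and Singh [13] showed that alternating two mirror maps can give linear regret, in an online problem whose loss varies. The nonconvergent examples of [1, 7] rely on oscillating data, whereas (1.1) is polynomial. The closest geometric precedent is due to Dinh, Kurdyka and Orro [9]: a sub-Riemannian gradient trajectory of a polynomial can accumulate on a closed curve. There the Łojasiewicz inequality fails for the horizontal gradient. In our examples, every step satisfies the conditions of [17], and only the change of w-distance prevents convergence.

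Section 2 collects the tools. Section 3 describes the method and proves convergence under rare switching. Section 4 contains the matching lower bounds, and Section 5 interprets them in terms of habits.

## 2. PRELIMINARIES

**Definition 2.1** ([14]). A w-distance on $\mathbb R^n$ is a mapping $p:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ such that:

- (W1) $p(x,x'')\le p(x,x')+p(x',x'')$ for all $x,x',x''$;
- (W2) each function $p(x,\cdot)$ is lower semicontinuous;
- (W3) for every $\varepsilon>0$ there is $\delta>0$ such that $p(x,x')<\delta$ and $p(x,x'')<\delta$ imply $\|x'-x''\|<\varepsilon$.

**Definition 2.2.** The modulus of $p$ is

$$\mu_p(\delta)=\sup\big(\{0\}\cup\{\|x-x'\|:p(x,x')\le\delta\}\big).$$

We call $p$ *separating* if $\mu_p(\delta)\to0$ as $\delta\downarrow0$.

**Remark 2.1.** If $p(x,x)=0$ for all $x$, then $p$ is separating: take $x''=x$ in (W3). The restriction excludes a trivial obstruction. The w-distances $p(x,x')=\|x'\|$ and $\tilde p(x,x')=\|x'-v\|$, with $v\neq0$, allow free jumps between $0$ and $v$, however rarely one switches.

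We fix an o-minimal structure $\mathcal O$ on the real field, and *definable* means definable in $\mathcal O$. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure $\mathbb R_{\mathrm{an},\exp}$. We use the following facts from [10, 11].

- (O1) A definable function on an open interval is $C^1$ and monotone near each endpoint, finite or infinite. Its derivative there is definable.
- (O2) A semialgebraic or globally subanalytic function of one variable is eventually bounded by a power. A function definable in $\mathbb R_{\mathrm{an},\exp}$ is eventually bounded by an iterate of $\exp$.

**Lemma 2.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^N$ be injective and locally Lipschitz. Let $B$ be a closed ball centered at $0$, and put $\Pi(x)=x-\operatorname{proj}_B(x)$. Then*

$$p(x,x')=\|\Phi(x)-\Phi(x')\|+\|\Pi(x)-\Pi(x')\|$$

*is a metric and a separating w-distance. It is definable if $\Phi$ is, and its second term vanishes on $B\times B$.*

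*Proof.* Clearly $p$ is a continuous metric, and the last sentence holds. Let $R$ be the radius of $B$, and suppose that $p(x_l,x_l')\to0$. Then $\|x_l-x_l'\|\le2R+o(1)$. Hence every subsequence has a further subsequence along which both points converge or both tend to infinity. In the first case, the two limits agree because $\Phi$ is injective. In the second, $x_l-x_l'\to0$ because $x=\Pi(x)+R\,\Pi(x)/\|\Pi(x)\|$ outside $B$. Thus $\mu_p(\delta)\to0$. Condition (W3) follows from $p(x',x'')\le p(x,x')+p(x,x'')$. $\square$

We write $\partial f$ for the limiting subdifferential. A *desingularizing function* is a continuous concave function $\varphi:[0,\eta)\to\mathbb R_+$ with $\varphi(0)=0$, which is $C^1$ with $\varphi'>0$ on $(0,\eta)$.

**Lemma 2.2** ([6], Theorem 11 of the arXiv version). *Let $f$ be lower semicontinuous and definable, let $B$ be a ball, and let $f^*\in\mathbb R$. There is a definable desingularizing function $\varphi$ such that*

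$$\varphi'(f(x)-f^*)\operatorname{dist}(0,\partial f(x))\ge1\tag{2.1}$$

*whenever $x\in B$ and $f^*<f(x)<f^*+\eta$.*

Concavity is not part of the cited statement, but it can be arranged. By (O1), $\varphi'$ is monotone near $0$. If it is nondecreasing, it is bounded there, and a linear function can replace $\varphi$.

## 3. GENERAL DESCENT METHOD USING SEVERAL W-DISTANCES

A *schedule* is an infinite sequence of integers $0=k_0<k_1<k_2<\cdots$. Its $j$-th *phase* consists of the indices $k$ with $k_j\le k<k_{j+1}$.

**(General descent method with switching)** Let $f:\mathbb R^n\to\mathbb R$ be lower semicontinuous and bounded from below, let $a,b>0$, and let $\mathcal P$ be a finite family of separating w-distances. Let $p_k\in\mathcal P$ be constant on each phase. Writing $c_k=p_k(x^k,x^{k+1})$, we require of the sequence $\{x^k\}$ that:

- (C1) $f(x^{k+1})+ac_k^2\le f(x^k)$ for all $k$;
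- (C2) for all $k$, some $w^{k+1}\in\partial f(x^{k+1})$ satisfies $\|w^{k+1}\|\le bc_k$;
- (C3) along some subsequence, $x^k\to\hat x$ and $f(x^k)\to f(\hat x)$.

When $\mathcal P$ has one element, these are the conditions of [17]. Put

$$f^*=\lim_k f(x^k)=f(\hat x),\qquad r_k=f(x^k)-f^*,\qquad T_k=\sum_{l\ge k}c_l .$$

We say that the *KL inequality holds along the sequence* if (2.1) holds at $x^k$ for all large $k$ with $r_k>0$. It has *exponent* $\theta$ if $\varphi(s)$ is a multiple of $s^{1-\theta}$. By compactness, this is the case when $f$ is continuous, the sequence is bounded, and $f$ has KL exponent $\theta$ at every cluster point. For $\theta\in(1/2,1)$, we put

$$\rho=\frac{1-\theta}{2\theta-1}.$$

The next lemma is the classical KL estimate [2, 3, 12]. We include the proof to show that switching does not affect it.

**Lemma 3.1.** *Suppose that the KL inequality holds along the sequence. Then:*

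(i) *$T_k\le 2(ak)^{-1/2}+(b/a)\varphi(1/k)$ for all large $k$;*

(ii) *if the exponent is $\theta\in(1/2,1)$, then $T_k=O(k^{-\rho})$.*

*Proof.* If some $r_k$ vanishes, then (C1) gives $T_k=0$. Otherwise, (C2) and (2.1) give an index $K$ such that $bc_l\varphi'(r_{l+1})\ge1$ for $l\ge K$. For $l>K$, concavity and (C1) yield

$$\varphi(r_l)-\varphi(r_{l+1})\ge a\varphi'(r_l)c_l^2\ge\frac ab\frac{c_l^2}{c_{l-1}}\ge\frac ab(2c_l-c_{l-1}).$$

Summing over $l>k\ge K$, we obtain

$$T_k\le2c_k+\frac ba\varphi(r_k)\le2\sqrt{r_k/a}+\frac ba\varphi(r_k).\tag{3.1}$$

Since $\varphi'$ is nonincreasing, we also have $bc_l\varphi'(r_N)\ge1$ for $K\le l<N$. Therefore

$$N-k\le b\,\varphi'(r_N)\,T_k\qquad(K\le k<N).\tag{3.2}$$

Take $k=K$ and use $r\varphi'(r)\le\varphi(r)$. This gives $(N-K)r_N\le bT_K\varphi(r_N)\to0$. Hence $r_N\le1/N$ for large $N$, and (i) follows from (3.1).

In case (ii), (3.1) gives $T_k=O(r_k^{1-\theta})$. Then (3.2), with $N=2k$, gives $kr_{2k}^\theta=O(r_k^{1-\theta})$. Thus $v_k=k^{1/(2\theta-1)}r_k$ satisfies $v_{2k}\le Cv_k^{(1-\theta)/\theta}$ for large $k$. As $(1-\theta)/\theta<1$, the sequence $v_k$ is bounded along the powers of $2$. Since $r_k$ is nonincreasing, $r_k=O(k^{-1/(2\theta-1)})$, and (ii) follows. $\square$

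Let $L_j=\sum_{k_j\le l<k_{j+1}}c_l$ be the cost of the $j$-th phase.

**Lemma 3.2.** *Let $\mu:\mathbb R_+\to[0,+\infty]$ be nondecreasing, with $\|x^l-x^k\|\le\mu(p(x^l,x^k))$ for all $k,l$ and all $p\in\mathcal P$. If $\sum_{j\ge J}\mu(L_j)<\infty$ for some $J$, then $\{x^k\}$ converges to a critical point of $f$.*

*Proof.* Only one w-distance is used in a phase. So (W1) gives

$$\|x^k-x^{k_j}\|\le\mu(L_j)\qquad(k_j<k\le k_{j+1}).$$

Hence $\{x^k\}$ is a Cauchy sequence, and its limit is $\hat x$. By (C1) and (C2), $w^k\to0$. Since $f(x^k)\to f(\hat x)$, the closedness of $\partial f$ gives $0\in\partial f(\hat x)$. $\square$

**Definition 3.1.** A schedule is *safe for $\mathcal O$* if, for every $n$, every definable $f$ and every finite family $\mathcal P$ of definable separating w-distances, each bounded sequence of the method converges to a critical point.

**Theorem 3.1.** *A schedule is safe for $\mathcal O$ if it satisfies the following condition:*

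(S) *for every definable $u:[1,+\infty)\to\mathbb R$, one has $k_j\ge u(j)$ for all large $j$.*

*Proof.* By Lemma 2.2, the KL inequality holds along the sequence with a definable $\varphi$. The function $\mu=\max_{p\in\mathcal P}\mu_p$ is nondecreasing and tends to $0$ at $0$. It is finite and definable near $0$. Therefore

$$\nu(s)=\mu\big(2(as)^{-1/2}+(b/a)\varphi(1/s)\big)$$

is definable and nonincreasing on some interval $[s_0,+\infty)$, and it tends to $0$. The function $u(r)=1+\inf\{s\ge s_0:\nu(s)\le r^{-2}\}$ is definable. By (S) and Lemma 3.1(i),

$$\mu(L_j)\le\mu(T_{k_j})\le\nu(k_j)\le j^{-2}$$

for all large $j$. Lemma 3.2 applies. $\square$

For a quantitative statement, we use the following condition, where $\kappa\ge1$:

(H$_\kappa$) for every ball $B$ there is $C>0$ such that $\|x-x'\|^\kappa\le Cp(x,x')$ for all $x,x'\in B$.

The case $\kappa=1$ is a local form of the lower bound in (H).

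**Theorem 3.2.** *Let $\{x^k\}$ be a bounded sequence of the method, along which the KL inequality holds with exponent $\theta\in(1/2,1)$. Suppose that every $p\in\mathcal P$ satisfies* (H$_\kappa$), *and that $k_j\ge cj^\beta$ for some $c>0$ and $\beta\ge1$. If*

$$\beta\rho>\kappa-1,$$

*then $\{x^k\}$ converges to a critical point of $f$.*

*Proof.* By Hölder's inequality and Lemma 3.1(ii),

$$\sum_{2^l\le j<2^{l+1}}L_j^{1/\kappa}\le2^{l(1-1/\kappa)}\big(T_{k_{2^l}}\big)^{1/\kappa}=O\big(2^{l(\kappa-1-\beta\rho)/\kappa}\big).$$

This is summable in $l$. Apply Lemma 3.2 with $\mu(\delta)=(C\delta)^{1/\kappa}$. $\square$

**Remark 3.1.** Every schedule satisfies $k_j\ge j$. So Theorem 3.2 allows arbitrary switching when $\kappa<\theta/(2\theta-1)$. It also allows arbitrary switching, for every $\kappa$, when the exponent is at most $1/2$. Indeed, the KL inequality then holds with every exponent $\theta>1/2$, and $\rho\to+\infty$ as $\theta\downarrow1/2$.

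## 4. LOWER BOUNDS FOR THE PROXIMAL POINT METHOD

Given a schedule, put $e_k=(-1)^j$ on the $j$-th phase. For two mappings $\Phi_e$, $e=\pm1$, we consider the iteration

$$x^{k+1}\in\operatorname*{arg\,min}_x\ \big\{f(x)+\|\Phi_{e_k}(x)-\Phi_{e_k}(x^k)\|^2\big\}.\tag{4.1}$$

**Lemma 4.1.** *Let $f$ be $C^1$, let $\Phi_{\pm1}$ be injective and locally Lipschitz, and let $\{x^k\}$ be a bounded solution of (4.1). Let $p_k$ be the w-distance given by Lemma 2.1 for $\Phi_{e_k}$ and a fixed ball $B$ containing the sequence in its interior. Then $x^{k+1}$ minimizes $f+p_k^2(x^k,\cdot)$, and* (C1)–(C3) *hold.*

*Proof.* The term involving $\Pi$ is nonnegative and vanishes at $x^{k+1}$, which gives the first claim. Comparison with $x=x^k$ gives (C1) with $a=1$. Let $\Lambda$ be a Lipschitz constant of both mappings on $B$. For a unit vector $v$ and small $\varepsilon>0$,

$$f(x^{k+1})+c_k^2\le f(x^{k+1}+\varepsilon v)+(c_k+\Lambda\varepsilon)^2 .$$

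Letting $\varepsilon\downarrow0$, we get $\|\nabla f(x^{k+1})\|\le2\Lambda c_k$, which is (C2). Boundedness and continuity give (C3). $\square$

We now write $x^k=(t_k,y_k,z_k)\in\mathbb R\times\mathbb R\times\mathbb C$. In our examples, $y$ moves back and forth, and $z$ is tied to $y$ in a different way on the two legs. As in nonholonomic motion, a round trip of $y$ produces a rotation of $z$.

**Lemma 4.2.** *Suppose that $(t_k,y_k)\to(0,0)$, that $z_0\ne0$, and that*

$$(1+\mathrm ie_ky_{k+1})z_{k+1}=(1+\mathrm ie_ky_k)z_k\quad\text{for all }k.\tag{4.2}$$

*Then $(1+y_k^2)|z_k|^2$ is constant, so $\{x^k\}$ is bounded. If the numbers $\gamma_j=e_{k_j-1}\,y_{k_j}$, $j\ge1$, are positive and $\sum_j\gamma_j=\infty$, then the cluster points of $\{x^k\}$ form a circle.*

*Proof.* By (4.2), $\zeta_k=(1+\mathrm ie_ky_k)z_k$ is constant on each phase. At $k=k_j$, we have $\zeta_{k-1}=(1+\mathrm i\gamma_j)z_k$ and $\zeta_k=(1-\mathrm i\gamma_j)z_k$. Hence

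$$\zeta_{k_j}=\exp(-2\mathrm i\arctan\gamma_j)\,\zeta_{k_j-1}.$$

Thus $|\zeta_k|$ is constant, and $z_k-\zeta_k\to0$. Under the last hypothesis, the angles $2\arctan\gamma_j$ are positive, tend to $0$ and have infinite sum. So the cluster set is $\{(0,0,z):|z|=|\zeta_0|\}$. $\square$

### 4.1. Characterization of the safe schedules

Let $g:\mathbb R\to\mathbb R$ be an odd increasing bijection of class $C^1$. Define

$$f(t,y,z)=t^4,\qquad\Phi_e(t,y,z)=\big(t-s^2,\ s^3,\ (1+\mathrm iey)z\big),\quad\text{where } s=g(y)-et.\tag{4.3}$$

Each $\Phi_e$ is a $C^1$ homeomorphism of $\mathbb R^4$, since $s,t,y,z$ can be recovered continuously from its value, in this order. The choice $g(y)=y$ gives (1.1). The set

$$\Omega=\{(t,y,z):0<t\le1/20,\ |g(y)|\le t,\ z\ne0\}$$

has nonempty interior. On it, the proximal steps can be computed exactly.

**Proposition 4.1.** *For the data (4.3), any signs $e_k$ and any $x^0\in\Omega$, each subproblem (4.1) has a unique solution. The iterates stay in $\Omega$ and satisfy (4.2). Moreover, $t_k$ decreases strictly to $0$, and*

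$$g(y_{k+1})=e_kt_{k+1},\qquad t_k\ge\frac1{t_0^{-1}+7k}.\tag{4.4}$$

*Proof.* Consider one step with sign $e$ from $(t,y,z)\in\Omega$. Put $s=g(y)-et$, $\tau=t-s^2$ and $\zeta=(1+\mathrm iey)z$. Then $|s|\le2t$ and $0<t-4t^2\le\tau\le t$.

We describe a competitor by its coordinates $(t',s',\zeta')$, which range freely over $\mathbb R\times\mathbb R\times\mathbb C$. The function to be minimized is

$$t'^4+(t'-\tau-s'^2)^2+(s'^3-s^3)^2+|\zeta'-\zeta|^2 .$$

Minimizing in $\zeta'$ gives $\zeta'=\zeta$, which is (4.2). To minimize in $t'$, put

$$M(r)=\min_{t'}\{t'^4+(t'-r)^2\}.$$

The unique minimizer $\pi(r)$ solves $\pi+2\pi^3=r$. The function $M$ is convex, with $M'(r)=4\pi(r)^3$. Since $0<\pi(\tau)\le t\le1/20$,

$$\pi(\tau)\ge t-4t^2-2t^3\ge t-5t^2\ge\tfrac34t.\tag{4.5}$$

It remains to minimize $G(s')=M(\tau+s'^2)+(s'^3-s^3)^2$. We use the convexity of $M$ and Young's inequality $2s's^3\le\frac12s'^4+\frac32s^4$:

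$$G(s')-G(0)\ge s'^2\big(4\pi(\tau)^3+s'^4-2s's^3\big)\ge s'^2\big(\tfrac{27}{16}t^3-24t^4\big).$$

The last factor is positive because $24t\le6/5<27/16$. So $s'=0$ is the unique global minimizer.

Consequently $t'=\pi(\tau)$ and $g(y')=et'$, and the new point lies in $\Omega$. The inequality $t'+2t'^3\le t$ shows that $t_k$ decreases strictly to $0$. Finally, (4.5) gives $1/t'-1/t\le5/(1-5t)<7$, which proves the bound in (4.4). $\square$

**Example 4.1.** Take $g(y)=y$ and $x^0\in\Omega$. If the sign $e$ never changes, then (4.2) and (4.4) give $x^k\to(0,0,(1+\mathrm iey_0)z_0)$. If it changes every $D$ steps, for any fixed $D\ge1$, then $\gamma_j=t_{Dj}\ge1/(t_0^{-1}+7Dj)$. By Lemma 4.2, the cluster set is a circle.

**Theorem 4.1.** *A schedule is safe for $\mathcal O$ if and only if it satisfies* (S). *If* (S) *fails, there is a definable $g$ such that, for the data (4.3) and every $x^0\in\Omega$, the sequence (4.1) is bounded and its cluster points form a circle. In the semialgebraic and globally subanalytic cases, $g$ can be taken to be an odd power, so that both mappings $\Phi_e$ are polynomial.*

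*Proof.* Sufficiency is Theorem 3.1. By Lemma 4.1, necessity follows from the second assertion. We claim that it is enough to find a definable odd increasing $C^1$ bijection $g$ with

$$g(1/j)\le\frac1{jk_j}\quad\text{for infinitely many }j.\tag{4.6}$$

By Proposition 4.1, $(t_k,y_k)\to(0,0)$, and the numbers $\gamma_j=g^{-1}(t_{k_j})$ are positive and decreasing. For $j\ge7+t_0^{-1}$, (4.4) gives $t_{k_j}\ge1/(jk_j)$. So (4.6) implies that $j\gamma_j\ge1$ infinitely often. A decreasing summable sequence satisfies $j\gamma_j\to0$. Hence $\sum_j\gamma_j=\infty$, and Lemma 4.2 proves the claim.

Now let $u$ be definable, with $k_j<u(j)$ for infinitely many $j$. We may replace $u(r)$ by $\max\{u(r),r\}$. By (O1), $u$ is then $C^1$ and increasing for large $r$. For a small $\bar y>0$, put

$$g(0)=0,\qquad g(y)=\frac y{u(1/y)}\quad(0<y\le\bar y).$$

Then $g'>0$ on $(0,\bar y]$. By (O1), $g'$ has a limit at $0^+$, possibly infinite. By the mean value theorem, this limit equals $\lim_{y\downarrow0}g(y)/y=0$. Extend $g$ by its tangent line beyond $\bar y$, and then as an odd function. The result is a definable increasing $C^1$ bijection satisfying (4.6).

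In the two special cases, (O2) gives an integer $d$ with $k_j\le j^{2d}$ infinitely often. Then $g(y)=y^{2d+1}$ satisfies (4.6). $\square$

**Corollary 4.1.** *Let $S(N)=\#\{j\ge1:k_j\le N\}$.*

(i) *A schedule is safe for semialgebraic data, or for globally subanalytic data, if and only if $S(N)=N^{o(1)}$.*

(ii) *A schedule is safe for $\mathbb R_{\mathrm{an},\exp}$ if and only if $k_j$ eventually exceeds each fixed iterate of $\exp$, evaluated at $j$.*

(iii) *If definability of the w-distances is not required, no schedule guarantees convergence, even for exact proximal steps on $f=t^4$.*

*Proof.* By (O2), condition (S) in case (i) says that $\log k_j/\log j\to\infty$. This is equivalent to $\log S(N)/\log N\to0$. Part (ii) also follows from (O2).

For (iii), let $g(0)=0$ and define $g'$ as follows. It is even and continuous, satisfies $g'(1/j)=1/k_j$, is affine between these points, and is constant on $[1,+\infty)$. Then (4.6) holds for all $j$. The argument following (4.6) does not use definability, so it applies to this $g$. $\square$

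The next result identifies the smallest dimension in which switching matters for continuous objectives.

**Proposition 4.2.** *If* (S) *fails, there is a bounded nonconvergent sequence (4.1) in $\mathbb R^2$, with a nonnegative definable $C^1$ objective and definable, injective, locally Lipschitz mappings into $\mathbb R^4$. In dimension one, if $f$ is continuous, every bounded sequence of the method converges, whatever the schedule.*

*Proof.* Take $g$ from Theorem 4.1. For $\xi\in\mathbb C=\mathbb R^2$, put $y=|\xi|^2-1$ and

$$\iota(\xi)=\Big(|g(y)|,\ y,\ \frac{\xi}{\max\{|\xi|,1/2\}\sqrt{1+y^2}}\Big).$$

This mapping is definable, injective and locally Lipschitz. The function $f\circ\iota=g(|\xi|^2-1)^4$ is $C^1$.

Choose $x^0\in\Omega$ with $0<y_0<1/2$, $t_0=g(y_0)$ and $(1+y_0^2)|z_0|^2=1$. By Proposition 4.1 and Lemma 4.2, every iterate satisfies

$$t_k=|g(y_k)|,\qquad |y_k|<1/2,\qquad(1+y_k^2)|z_k|^2=1.$$

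Hence $x^k=\iota(\xi^k)$, where $\xi^k=\sqrt{1+y_k}\,z_k/|z_k|$. A global minimizer that lies in the image of $\iota$ is also a minimizer over that image. So $\{\xi^k\}$ solves (4.1) for $f\circ\iota$ and $\Phi_e\circ\iota$. Its cluster set is the unit circle.

Now let $n=1$. By (C1), $c_k\to0$, and separation gives $x^{k+1}-x^k\to0$. Suppose that the bounded sequence does not converge. Then its cluster set is a nontrivial interval, on which $f=f^*$, and some iterate lies in this interval. From that index on, $c_k=0$ and hence $x^{k+1}=x^k$, a contradiction. $\square$

### 4.2. Sharpness of the exponents

We show that the inequality in Theorem 3.2 is optimal and that convergence can fail in the case of equality. We write $A\asymp A'$ when $A/A'$ stays between two positive constants.

**Theorem 4.2.** *Let $\theta\in(1/2,1)$ and $\beta\ge1$, and suppose that $\beta\rho\le\kappa-1$. Put $m=1/(1-\theta)$, $h(y)=|y|^{\kappa-1}y$, and*

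$$f(t,y,z)=|t|^m,\qquad\Phi_e(t,y,z)=\big(t+eh(y),\ h(y),\ (1+\mathrm iey)z\big).$$

*Then $f$ is convex with KL exponent $\theta$, and the two associated w-distances satisfy* (H$_\kappa$). *There are a schedule with $k_j\asymp j^\beta$ and a starting point for which the sequence (4.1) is uniquely defined and bounded, and its cluster points form a circle.*

*Proof.* We have $\|\nabla f\|=mf^\theta$, $m>2$ and $\rho=1/(m-2)$. Let $D=\|\Phi_e(x)-\Phi_e(x')\|$. Since $|h(y)-h(y')|\ge2^{1-\kappa}|y-y'|^\kappa$,

$$|t-t'|\le2D,\qquad|y-y'|\le2D^{1/\kappa},\qquad|z-z'|\le D+|z|\,|y-y'|.$$

This proves injectivity and (H$_\kappa$).

*The proximal step.* Write $h_k=h(y_k)$. In the free coordinates $(t,h,(1+\mathrm ie_ky)z)$, the subproblem is strictly convex and coercive. Minimizing in the last coordinate gives (4.2). Minimizing in $h$ gives $h-h_k=-e_k(t-t_k)/2$, and leaves the function $|t|^m+(t-t_k)^2/2$. Starting from $t_0=1$, we obtain

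$$d_k:=t_k-t_{k+1}=m\,t_{k+1}^{m-1},\qquad h_{k+1}=h_k+e_kd_k/2.\tag{4.7}$$

The sequences $t_k$ and $d_k$ do not depend on the schedule, and both decrease to $0$. Also $t_k/t_{k+1}\to1$. By the mean value theorem, $t_{k+1}^{2-m}-t_k^{2-m}\to m(m-2)$. Therefore

$$t_k\asymp k^{-\rho},\qquad d_k\asymp k^{-\rho-1}.$$

*The schedule.* Put $A_k=k^{-\rho-1/\beta}$. Since $\beta\ge1$, there are constants $C_1\ge1$ and $\alpha>0$ such that, for all $k\ge2$,

$$A_{k-1}+d_{k-1}/2\le C_1A_k,\qquad d_{2k}\ge\alpha k^{-\rho-1}.$$

Let $\ell(k)=\lceil2(C_1+1)\alpha^{-1}k^{1-1/\beta}\rceil$. Choose $k_1\ge2$ so large that $\ell(k)\le k$ for all $k\ge k_1$. Choose $y_0$ so that $h_{k_1}=A_{k_1}$, and choose $z_0$ with $(1+y_0^2)|z_0|^2=1$. We define the later switching times by induction, maintaining

$$A_{k_j}\le e_{k_j-1}\,h_{k_j}\le C_1A_{k_j}.\tag{4.8}$$

While the $j$-th phase lasts, with sign $e=(-1)^j$, we have

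$$eh_k=-|h_{k_j}|+(t_{k_j}-t_k)/2.$$

Let $k_{j+1}$ be the first $k>k_j$ at which this quantity is at least $A_k$. Over $\ell(k_j)$ steps, it increases by at least

$$\ell(k_j)\,d_{2k_j}/2\ge(C_1+1)A_{k_j}.$$

So $k_{j+1}$ exists, and $k_{j+1}\le k_j+\ell(k_j)\le2k_j$. At $k=k_{j+1}$, we have $eh_{k-1}<A_{k-1}$. Hence $eh_k\le A_{k-1}+d_{k-1}/2\le C_1A_k$, and (4.8) holds for $j+1$.

On the other hand, $(k_{j+1}-k_j)d_{k_j}/2\ge A_{k_j}$. Together with the upper bound, this gives $k_{j+1}-k_j\asymp k_j^{1-1/\beta}$. Since $k_{j+1}\le2k_j$, it follows that $k_{j+1}^{1/\beta}-k_j^{1/\beta}\asymp1$, and so $k_j\asymp j^\beta$.

*Nonconvergence.* The sequence $h_k$ is monotone during each phase, so (4.8) gives $y_k\to0$. It also gives $\gamma_j>0$ and

$$\gamma_j\asymp A_{k_j}^{1/\kappa}\asymp j^{-(\beta\rho+1)/\kappa}.$$

Since $\beta\rho+1\le\kappa$, the series $\sum_j\gamma_j$ diverges. Lemma 4.2 completes the proof. $\square$

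**Remark 4.1.** For conditions (C1)–(C3), the same lower bound is attained by a single asymmetric cost and its reverse. Put

$$q(x,x')=|t'-t|+|h(y')-h(y)|+\max\{0,\ |z'-z|-(y'-y)\},$$

and let $\bar q(x,x')=q(x',x)$. The last term of $q$ is a sublinear function of $x'-x$, so (W1) holds. Moreover, $\|x-x'\|\le C(q+q^{1/\kappa})$ everywhere, where $q=q(x,x')$. Thus $q$ and $\bar q$ are continuous separating w-distances satisfying (H$_\kappa$).

Consider the sequence constructed in Theorem 4.2. The increment $y_{k+1}-y_k$ has sign $e_k$. From (4.2) and $|z_k|\le1$, we get $|z_{k+1}-z_k|\le|y_{k+1}-y_k|$. Take $p_k=q$ when $e_k=1$ and $p_k=\bar q$ otherwise. Then $c_k=3d_k/2$. By (4.7) and convexity,

$$\|\nabla f(x^{k+1})\|=d_k,\qquad f(x^k)-f(x^{k+1})\ge d_k^2 .$$

So this nonconvergent sequence satisfies (C1)–(C3) for the pair $\{q,\bar q\}$, with $a=4/9$ and $b=2/3$.

## 5. HABITS WHEN THE COSTS OF MOVING ALTERNATE

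In the model of [17, Section 4], $x^k$ is the bundle of activities in period $k$, the function $f$ measures dissatisfaction, and the w-distance is the inconvenience of moving. Condition (C1) says that each move is worthwhile. A schedule then describes an individual whose preferences are fixed, but whose inconveniences depend on an external context.

In the examples of Theorem 4.1, this individual makes the best move in every period. Dissatisfaction falls to its minimum, the total inconvenience is finite, and the distance between consecutive bundles tends to zero. Nevertheless, there is no limiting habit. Stopping when $\|\nabla f(x^k)\|<\varepsilon$, as proposed in [17], does end the process. However, $\|\nabla f(x^k)\|=4t_k^3$ is strictly decreasing, so every iterate is the stopping point for some $\varepsilon$. The final bundle therefore has no limit as $\varepsilon\downarrow0$.

For semialgebraic preferences and finitely many semialgebraic separating inconveniences, Corollary 4.1 gives the exact amount of stability required of the context. A schedule guarantees a limiting habit for all bounded processes satisfying (C1)–(C3) if and only if it allows $N^{o(1)}$ changes of context in the first $N$ periods. No periodic alternation, however slow, meets this condition.
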